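# A Short Privacy Analysis of the $\ell_2$ Mechanism

Claude

*Autonomous unpublished manuscript*

**Abstract.** Joseph, Kulesza, and Yu showed how to calibrate the $\ell_2$ mechanism to $(\varepsilon,\delta)$-differential privacy in any dimension. We give a short proof of their guarantee, in which one triangle inequality yields both of the bounds their algorithm needs. A second short argument expresses the mechanism's smallest valid $\delta$ as a single integral of a nonnegative function.

## 1 Introduction

Many differentially private (DP) algorithms [3, 4] add noise to a vector in $\mathbb R^d$ that moves a bounded Euclidean distance when one record changes. The usual noise is Gaussian, and Balle and Wang [1] determined its exact privacy guarantee. The $\ell_2$ mechanism instead uses noise with density proportional to $\exp(-\|y\|_2/\sigma)$, the Euclidean case of the $K$-norm mechanism [5]. Joseph, Kulesza, and Yu [6] gave an algorithm that selects $\sigma$ for a target $(\varepsilon,\delta)$. In their experiments, the resulting mechanism improves on both Laplace and Gaussian noise.

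This paper gives a simpler proof that their algorithm is correct.

### 1.1 Contributions

The main result of [6] consists of its Lemmas 3.13 and 3.21 and the resulting correctness of its Algorithm 3. It says that two explicit finite sums $T_1$ and $T_2$ bound the two tails of the privacy loss, the first from above and the second from below. Hence $T_1-e^\varepsilon T_2\le\delta$ certifies $(\varepsilon,\delta)$-DP. Theorem 3.6 proves this statement, with the same sums, for all dimensions and privacy parameters.

The proof rests on one observation: *moving the noise toward the origin can only raise the privacy loss*. Rounding the length of the noise down to a grid therefore makes the upper tail heavier and the lower tail lighter. These are the two directions required, and the tails after rounding are exactly $T_1$ and $T_2$.

The original proof treats the tails separately. For each, it determines how a region bounded by a hyperboloid cuts a family of spheres [6, Lemmas 3.6 and 3.17–3.19]. It then expresses the areas of the resulting caps by incomplete beta functions and differentiates their arguments to prove monotonicity [6, Lemmas 3.10 and 3.20]. Here the triangle inequality replaces both monotonicity lemmas, and one difference of squares replaces the geometry. No derivative or property of the beta function is used.

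We also strengthen the result. Let $p$ be the density of one coordinate of the noise at scale $1$. Theorem 3.7 shows that for $\sigma\le1/\varepsilon$, the mechanism is $(\varepsilon,\delta)$-DP at sensitivity $1$ if and only if
$$
e^{\varepsilon/2}\int_\varepsilon^{1/\sigma}\Big(1-\frac{\varepsilon^2}{t^2}\Big)^{(d-1)/2}p(t/2)\,dt\;\le\;\delta. \tag{1}
$$
The scale enters only through the upper limit, so one running sum calibrates the mechanism, with a provable tightness guarantee. The proof of Theorem 3.6 does not use this formula.

### 1.2 Related Work

The closest later analysis is by Wei, Bienstock, and Polychroniadou [9], who treat a larger family of spherically symmetric noise distributions. They split the noise into a length and a direction and write the optimal $\delta$ as a difference of two improper integrals (their Lemma 4.1). They then show that the longest shift is the worst (Lemma 4.2) and control the error of numerical integration (Lemma 4.3). We use the same splitting, but our proof of Theorem 3.6 needs no integration error estimates. Yang et al. [10] earlier used both level set decompositions and derivatives in the shift to analyze randomized smoothing. To our knowledge, formula (1) is new.

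Several of our ingredients are known. The two-tail criterion is from [1], as is the idea of differentiating the optimal $\delta$ in the size of the shift, done there for Gaussian noise. The inequality in Lemma 3.1 is left implicit in [6] and, for $d\ge2$, is a case of [9, Lemma 4.2]. We prove it by the classical monotone likelihood ratio argument, which Vinterbo [8, Section 3] uses for scalar log-concave noise. Lemma 3.2 is the monotonicity that underlies the definition of Busemann functions [2, Chapter II.8]. All of these facts are proved below.

### 1.3 Organization

Section 2 fixes notation. Section 3.1 proves the result of [6], and Section 3.2 proves (1). Section 4 comments on scope.

## 2 Preliminaries

Throughout, $\|\cdot\|$ is the Euclidean norm, $e_1=(1,0,\dots,0)$, $d\ge1$, $\varepsilon>0$, $0<\delta<1$, and $\sigma>0$. We write $\tau=\varepsilon\sigma$. Any notion of neighboring databases may be used.

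**Definition 2.1** ([3, 4]). A mechanism $M$ is *$(\varepsilon,\delta)$-DP* if $\mathbb P[M(X)\in A]-e^\varepsilon\,\mathbb P[M(X')\in A]\le\delta$ for all neighbors $X,X'$ and all measurable sets $A$.

By rescaling, we may assume that the statistic $T$ has *sensitivity $1$*, meaning $\|T(X)-T(X')\|\le1$ for all neighbors.

**Definition 2.2.** The *$\ell_2$ mechanism* outputs $M(X)=T(X)+Y$, where $Y$ has density $f(y)\propto e^{-\|y\|/\sigma}$ on $\mathbb R^d$.

In polar coordinates, $U=Y/\|Y\|$ is uniform on the unit sphere and independent of $\|Y\|$. The density of $\|Y\|$ is proportional to $r^{d-1}e^{-r/\sigma}$, so
$$
G(r):=\mathbb P[\|Y\|<r]=\frac{\gamma(d,r/\sigma)}{\Gamma(d)},\qquad\text{where }\gamma(d,x)=\int_0^x t^{d-1}e^{-t}\,dt .
$$

**Definition 2.3.** For $s\ge0$, let
$$
D(s)=\sup_A\big(\mathbb P[Y\in A]-e^\varepsilon\,\mathbb P[Y+se_1\in A]\big),\qquad V_s=\{y:\|y-se_1\|-\|y\|\ge\tau\}.
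$$

Since $Y$ is spherically symmetric, $M$ is $(\varepsilon,\delta)$-DP exactly when $D(\|T(X)-T(X')\|)\le\delta$ for all neighbors.

The quantity being maximized is the integral over $A$ of $f(y)-e^\varepsilon f(y-se_1)$. This function is nonnegative exactly on $V_s$, so $A=V_s$ attains the supremum. If $s\le\tau$, the triangle inequality shows that the function is nowhere positive, so $D(s)=0$.

## 3 $\ell_2$ Mechanism

We first verify the privacy test of [6] (Section 3.1) and then compute the exact guarantee (Section 3.2).

### 3.1 Privacy Analysis

The privacy loss between the centers $0$ and $e_1$ is
$$
\ell(y)=\ln\frac{f(y)}{f(y-e_1)}=\frac{\|y-e_1\|-\|y\|}{\sigma}.
$$

#### 3.1.1 Reduction to Two Tails

The first step shows that only the tails of $\ell(Y)$ matter.

**Lemma 3.1.** For $0\le s\le1$,
$$
D(s)\le D(1)=\mathbb P[\ell(Y)\ge\varepsilon]-e^\varepsilon\,\mathbb P[\ell(Y)\le-\varepsilon].
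$$

*Proof.* The function $t\mapsto\|y-te_1\|$ is convex, so its increment over $[t,t+s]$ is nondecreasing in $t$. Thus $y\in V_s$ implies $y-te_1\in V_s$ for all $t\ge0$. In particular, $Y+e_1\in V_s$ implies $Y+se_1\in V_s$, and so
$$
D(s)\le\mathbb P[Y\in V_s]-e^\varepsilon\,\mathbb P[Y+e_1\in V_s]\le D(1).
$$
For the equality, note that $V_1=\{\ell\ge\varepsilon\}$ and $\ell(Y+e_1)=-\ell(-Y)$. Since $-Y$ is distributed as $Y$, we get $\mathbb P[Y+e_1\in V_1]=\mathbb P[\ell(Y)\le-\varepsilon]$. ∎

#### 3.1.2 Shrinking the Noise

One inequality controls both tails.

**Lemma 3.2.** If $0\le\lambda\le1$, then $\ell(\lambda y)\ge\ell(y)$.

*Proof.* $\|y-e_1\|\le\|\lambda y-e_1\|+\|y-\lambda y\|=\|\lambda y-e_1\|+\|y\|-\|\lambda y\|$. ∎

We will shrink the noise onto finitely many spheres, so we need the tails of $\ell$ on one sphere. We record them in the notation of [6].

**Definition 3.3.** For $r>0$, let $F_{r,h}=\mathbb P[rU_1\le h-r]$, the relative area of a cap of height $h$ on a sphere of radius $r$. Let
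$$
h(r)=\min\Big(r(1-\tau)+\frac{1-\tau^2}{2},\,2r\Big),\qquad H(r)=r(1-\tau)-\frac{1-\tau^2}{2}.
$$

**Lemma 3.4.** If $\tau<1$ and $r>0$, then $\mathbb P[\ell(rU)\ge\varepsilon]=F_{r,h(r)}$ and $\mathbb P[\ell(rU)\le-\varepsilon]=F_{r,H(r)}$.

*Proof.* Let $t=\pm\tau$. Multiplying $\sigma\ell(rU)-t$ by $\|rU-e_1\|+r+t\ge1+t>0$ preserves its sign and gives
$$
\|rU-e_1\|^2-(r+t)^2=1-t^2-2tr-2rU_1 .
$$
Therefore
$$
\ell(rU)\ge\varepsilon\iff rU_1\le\frac{1-\tau^2}{2}-\tau r,\qquad
\ell(rU)\le-\varepsilon\iff -rU_1\le-\frac{1-\tau^2}{2}-\tau r .
$$
Since $rU_1\le r$ always holds, the first condition is $rU_1\le h(r)-r$. The second is $-rU_1\le H(r)-r$, and $-U$ is distributed as $U$. ∎

#### 3.1.3 Overall Algorithm

The algorithm of [6] computes the following two numbers and accepts $\sigma$ if $T_1-e^\varepsilon T_2\le\delta$.

**Definition 3.5.** Suppose $\tau<1$. For $d\ge2$, take any grids $0<r_1<\dots<r_n$ and $0<R_1<\dots<R_N$. With $r_{n+1}=R_{N+1}=\infty$, set
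$$
T_1=G(r_1)+\sum_{j=1}^{n}\big[G(r_{j+1})-G(r_j)\big]F_{r_j,h(r_j)},\qquad
T_2=\sum_{j=1}^{N}\big[G(R_{j+1})-G(R_j)\big]F_{R_j,H(R_j)}.
$$
For $d=1$, set $T_1=1-\frac12e^{(\varepsilon-1/\sigma)/2}$ and $T_2=\frac12e^{-(\varepsilon+1/\sigma)/2}$.

**Theorem 3.6** (Joseph, Kulesza, and Yu [6]). If $\tau\ge1$, the $\ell_2$ mechanism is $(\varepsilon,0)$-DP. If $\tau<1$, then
$$
\mathbb P[\ell(Y)\ge\varepsilon]\le T_1\qquad\text{and}\qquad\mathbb P[\ell(Y)\le-\varepsilon]\ge T_2,
$$
and the mechanism is $(\varepsilon,\delta)$-DP whenever $T_1-e^\varepsilon T_2\le\delta$.

*Proof.* If $\tau\ge1$, then $D$ vanishes on $[0,1]$. Suppose $\tau<1$. By Lemma 3.1, it suffices to prove the two tail bounds.

Let $d\ge2$. Keeping the direction of $Y$, round its length down to the grid $\{0,r_1,\dots,r_n\}$ to get $Y'$, and down to the grid $\{0,R_1,\dots,R_N\}$ to get $Y''$. Then
$$
\mathbb P[\ell(Y)\ge\varepsilon]\le\mathbb P[\ell(Y')\ge\varepsilon]=T_1,\qquad
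\mathbb P[\ell(Y)\le-\varepsilon]\ge\mathbb P[\ell(Y'')\le-\varepsilon]=T_2 .
$$
Both inequalities follow from Lemma 3.2. For the equalities, condition on the rounded length, which is independent of $U$, and use Lemma 3.4 and $\ell(0)=1/\sigma>\varepsilon$.

Let $d=1$. The two tail events are $Y\le\frac{1-\tau}2$ and $Y\ge\frac{1+\tau}2$. Since $\mathbb P[Y\ge x]=\frac12e^{-x/\sigma}$ for $x\ge0$, their probabilities are exactly $T_1$ and $T_2$. ∎

The grids in [6] are evenly spaced from $r_1=\frac{1-\tau}2$ and $R_1=\frac{1+\tau}2$ to a common endpoint $r^*$. If $r^*$ is too small for a grid to increase, the corresponding bound holds trivially. Indeed, $r^*\le r_1$ makes every $F_{r_j,h(r_j)}$ equal to $1$, so $T_1=1$, and $r^*\le R_1$ makes every $F_{R_j,H(R_j)}$ equal to $0$, so $T_2=0$. Thus every $\sigma$ accepted during the binary search of [6] gives an $(\varepsilon,\delta)$-DP mechanism. This completes the proof of their result.

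### 3.2 Exact Calibration

Let $p$ be the density of $Y_1/\sigma$. It depends only on $d$, and the Appendix gives a formula for it. For $t\ge\varepsilon$, define
$$
k(t)=\Big(1-\frac{\varepsilon^2}{t^2}\Big)^{(d-1)/2},\qquad I(t)=e^{\varepsilon/2}\int_\varepsilon^t k(u)\,p(u/2)\,du .
$$

**Theorem 3.7.** If $\sigma\le1/\varepsilon$, then $D(1)=I(1/\sigma)$. Hence the $\ell_2$ mechanism is $(\varepsilon,\delta)$-DP for every statistic of sensitivity $1$ if and only if (1) holds.

*Proof.* We work on each line parallel to $e_1$. Write $y=(x,w)$ with $w\in\mathbb R^{d-1}$; for $d=1$, omit $w$ and the integrals over it. Then $D(s)=\int D_w(s)\,dw$, where
$$
D_w(s)=\int_{\mathbb R}\max\big(f(x,w)-e^\varepsilon f(x-s,w),\,0\big)\,dx .
$$
The function $D_w$ is continuous by dominated convergence, and $D_w(\tau)=0$.

For fixed $w$, define three smooth functions of $s>\tau$:
$$
\kappa=\sqrt{1-\tau^2/s^2},\qquad m=\|(s/2,\,w/\kappa)\|,\qquad a=\frac s2-\frac{\tau m}{s}.
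$$
Substituting $\|w\|^2=\kappa^2(m^2-s^2/4)$ and expanding gives
$$
a^2+\|w\|^2=(m-\tau/2)^2,\qquad(a-s)^2+\|w\|^2=(m+\tau/2)^2 .
$$
Since $m\ge s/2>\tau/2$, it follows that
$$
f(a,w)=e^\varepsilon f(a-s,w)=e^{\varepsilon/2}f(s/2,\,w/\kappa). \tag{2}
$$
By convexity of the norm, $f(x,w)/f(x-s,w)$ is nonincreasing in $x$. By (2), it equals $e^\varepsilon$ at $x=a$. Therefore
$$
D_w(s)=\int_{-\infty}^{a}f(x,w)\,dx-e^\varepsilon\int_{-\infty}^{a-s}f(x,w)\,dx .
$$
Differentiate in $s$. By (2), the terms containing $da/ds$ cancel, leaving $D_w'(s)=e^{\varepsilon/2}f(s/2,w/\kappa)$. Tonelli's theorem and the substitution $w=\kappa z$ now give
$$
D(1)=e^{\varepsilon/2}\int_\tau^1\kappa^{d-1}\int_{\mathbb R^{d-1}}f(s/2,z)\,dz\,ds .
$$
The inner integral equals $\sigma^{-1}p(s/(2\sigma))$, so substituting $s=\sigma u$ yields $I(1/\sigma)$. The privacy statement follows from Lemma 3.1, with necessity witnessed by any statistic that moves distance exactly $1$. ∎

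For $d=1$, we have $p(x)=\frac12e^{-|x|}$ and recover the known Laplace value $D(1)=1-e^{(\varepsilon-1/\sigma)/2}$ (see [8, Theorem 3]). For $d=3$, we have $p(x)=\frac14(1+|x|)e^{-|x|}$ and obtain
$$
D(1)=1-e^{(\varepsilon-1/\sigma)/2}\Big(1+\frac{1-\tau^2}{4\sigma}\Big).
$$
In every dimension, the theorem lets us choose $\sigma$ by adding terms until they exceed $\delta$.

**Corollary 3.8.** Fix $\eta>0$, and let
$$
t_j=\varepsilon+j\eta,\qquad S_i=\eta\,e^{\varepsilon/2}\sum_{j=1}^{i}k(t_j)\,p(t_{j-1}/2).
$$
There is a largest $n\ge0$ with $S_n\le\delta$, and $\sigma=1/t_n$ gives an $(\varepsilon,\delta)$-DP mechanism. Any scale $\sigma'$ that gives $(\varepsilon,e^{-\eta}\delta)$-DP for every statistic of sensitivity $1$ satisfies $1/\sigma'<1/\sigma+2\eta$.

*Proof.* The function $k$ is nondecreasing. For $x,u\ge0$, we have $p(x+u)\le p(x)\le e^up(x+u)$, by integrating the same inequalities for $e^{-\|(x,w)\|}$ over $w$. Comparing the $j$th summand with the integrals over $[t_{j-1},t_j]$ and $[t_j,t_{j+1}]$ gives
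$$
I(t_i)\le S_i\le e^\eta I(t_{i+1}).
$$
Taking $A=\{\|y\|<1/2\}$ in Definition 2.3 shows that $D(1)\to1$ as $\sigma\to0$. Thus $I(t)\to1$ as $t\to\infty$, and $n$ exists. Finally, $I(t_n)\le S_n\le\delta$ and $I(t_{n+2})\ge e^{-\eta}S_{n+1}>e^{-\eta}\delta$. Since $I$ is increasing, Theorem 3.7 gives both claims. ∎

## 4 Discussion

We close with two remarks on the reach of these arguments.

**Other norms.** Lemmas 3.1 and 3.2 hold with the same proofs for any norm and any fixed direction of shift. Rounding the length down therefore bounds both tails for every $K$-norm mechanism. The proof of Theorem 3.6 uses the Euclidean norm only to make all directions equivalent and to evaluate the tails on a sphere. Identity (2) relies on the Euclidean norm, and we do not know an analogue of (1) for general norms.

**Computation and error.** Our guarantees, like those of [6], assume exact evaluation of the functions involved, so an implementation must also account for floating-point error. The error comparisons with the Laplace and Gaussian mechanisms in [6] are experimental, and we make no claim to prove them.

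## 5 Appendix

### 5.1 The Coordinate Density

The following standard formula is needed only to evaluate $p$. Let $\omega_j=\pi^{j/2}/\Gamma(j/2+1)$ be the volume of the unit ball in $\mathbb R^j$. Write $e^{-\|y\|}=\int_{\|y\|}^\infty e^{-r}dr$ and exchange the order of integration. This gives the normalizing constant $d!\,\omega_d$ and, for $x>0$,
$$
p(x)=\frac{\omega_{d-1}}{d!\,\omega_d}\int_x^\infty e^{-r}(r^2-x^2)^{(d-1)/2}\,dr
=\frac{x^{d/2}K_{d/2}(x)}{2^{d/2}\sqrt\pi\;\Gamma\big(\frac{d+1}2\big)} .
$$
The second equality uses the duplication formula $d!=2^d\,\Gamma(\frac{d+1}2)\Gamma(\frac d2+1)/\sqrt\pi$ and the representation [7] of the modified Bessel function,
$$
K_\nu(x)=\frac{\sqrt\pi\,(x/2)^\nu}{\Gamma(\nu+\frac12)}\int_1^\infty e^{-xt}(t^2-1)^{\nu-1/2}\,dt\qquad(x>0,\ \nu>-\tfrac12).
$$
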